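\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title[A short proof of rapid mixing for random graph homomorphisms]{A short proof of rapid mixing\\ for sampling random graph homomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
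A random homomorphism from a $k$-node graph into a weighted network can be sampled by a Glauber chain. For trees, Lyu, M\'emoli, and Sivakoff bound the mixing time of this chain under a local condition on the network. They estimate the diameter of the graph of all homomorphisms and then apply path coupling to it. We give a proof that needs neither step. Under the local condition, two update distributions at the same node have total variation distance either $1$ or less than $1/2$. Overlap of their supports is therefore transitive, and it follows that any two supports overlap. A classical coupling then bounds the mixing time by $\lceil 2k\log(k/\eps)\rceil$. This improves the original bound and holds for all loopless graphs. The original theorem is false as printed. We prove it under the hypothesis that its own proof uses, and show by examples why the correction is needed.
\end{abstract}

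\maketitle

\section{Introduction}

Large networks are often studied through small random pieces of them. In the \emph{motif sampling} framework of Lyu, M\'emoli, and Sivakoff \cite{LMS}, the piece is the image of a random homomorphism from a small graph $F$, the motif, into the network $\G$. Statistics of the network are then estimated by running a Markov chain on homomorphisms, so one needs to know how quickly that chain reaches equilibrium.

Our subject is the mixing time bound for their Glauber chain, which moves one node of the motif at a time \cite[Thm.~2.4]{LMS}. That paper does not single out one result as its main theorem. We take this one, because mixing bounds are the first guarantee announced in its abstract and this bound has the most substantial proof among its sampling results. We do not treat the pivot chain or the concentration and stability inequalities of \cite{LMS}.

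The printed statement of \cite[Thm.~2.4]{LMS} is false, and what we prove is its corrected form. The hypothesis involves a constant that is defined as a maximum, where the proof needs a minimum. For networks with edge weights, the minimum must also include the nodes of $F$ whose degree is not maximal. With the hypothesis repaired, we obtain both the printed upper bound and the bound to which the original argument leads. Section~\ref{sec:compare} gives the exact comparison.

\subsection{Our approach and contribution}

\begin{itemize}
\item We prove the mixing bound from one short lemma about a single node of the motif, followed by a direct coupling. The whole argument is Appendix~\ref{app:proof}.
\item We obtain the bound $\lceil 2k\log(k/\eps)\rceil$. It does not involve the diameter of the network, and it does not deteriorate as the hypothesis approaches its threshold.
\item We allow any loopless motif in place of a tree.
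\end{itemize}

The difficulty in the theorem comes from the zero entries of the weight matrix. The hypothesis compares the update distributions of a node in two situations only when some position of that node is allowed in both. Two copies of the chain that start far apart seem to fall outside its scope. Our observation is that they never do. The hypothesis puts any two update distributions with overlapping supports at distance less than $1/2$. By the triangle inequality, overlap is an equivalence relation, and walks of even length in the network show that it has only one class.

\subsection{Background and related work}

The only earlier argument for the theorem that we know is the one in \cite[App.~B.3]{LMS}. It works with the graph whose vertices are the homomorphisms and whose edges are single-node changes. Its first part bounds the diameter of this graph by folding the tree onto an edge, sliding the edge through the network, and unfolding it \cite[Prop.~B.1]{LMS}. Its second part examines how the distance in this graph changes under one coupled step from adjacent states, and extends the estimate along geodesics \cite[Lem.~B.2]{LMS}. This is the path coupling method of Bubley and Dyer \cite{BD}. Our proof does not use the graph of homomorphisms at all. It retains the fact that a connected non-bipartite graph has an even walk between any two nodes. Even walks play a similar role in work of Dyer, Goldberg, and Jerrum on homomorphisms from paths \cite{DGJ06}, and of Wrochna on homomorphisms from trees \cite[Prop.~9]{Wro}.

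The coupling that finishes our proof is classical. It goes back to Dobrushin \cite{Dob}; see \cite{Wei,DGJ09} for versions concerning mixing times. The usual criterion asks that the total influence on each site be less than $1$, where influence is measured over all pairs of configurations differing at one site, including forbidden configurations. It cannot be quoted here, because our hypothesis concerns allowed configurations only. Indeed, in Example~\ref{ex:cycle} the total influence over allowed configurations is $1/2$, and the mixing time is unbounded although $k=2$. Lemma~\ref{lem:overlap} closes this gap, and it is the step that we have not seen elsewhere. The closest analogue we know, in which local contraction also bounds a diameter, is Ollivier's Bonnet--Myers theorem for Markov chains \cite{Oll}.

\subsection{Organization}

Section~\ref{sec:main} defines the chain, states the mixing bound (Theorem~\ref{thm:main}), and compares it with the statement in \cite{LMS}. Section~\ref{sec:examples} contains one application and three counterexamples. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof}, and the comparison of hypotheses in Appendix~\ref{app:compare}.

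\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $0^{0}=1$. The number of coordinates in which two tuples $u,v$ differ is $\rho(u,v)$. For probability distributions $\mu,\nu$ on a finite set, let $\TV{\mu-\nu}=\frac12\sum_{b}|\mu(b)-\nu(b)|$. This is less than $1$ exactly when the supports of $\mu$ and $\nu$ intersect. The only result we quote is the coupling identity \cite[Prop.~4.7]{LP}:
\begin{equation}\label{eq:coupling}
\TV{\mu-\nu}=\min\{\PP(X\ne Y)\,:\,X\text{ has law }\mu,\ Y\text{ has law }\nu\}.
\end{equation}

\section{Motif sampling and the Glauber chain}\label{sec:main}

\subsection{Motifs, networks, and random homomorphisms}

The setting is that of \cite{LMS}. A \emph{network} $\G=([n],A,\alpha)$ consists of a matrix $A:[n]^{2}\to[0,\infty)$ and a strictly positive probability distribution $\alpha$ on $[n]$. It is \emph{bidirectional} if $A(a,b)>0$ implies $A(b,a)>0$. All networks below are bidirectional, but $A$ need not be symmetric. The \emph{skeleton} $G$ is the undirected graph on $[n]$ in which $a$ and $b$ are adjacent when $A(a,b)>0$. We keep its loops and count them as odd cycles. The network is \emph{irreducible} if $G$ is connected.

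A \emph{loopless motif} $F=([k],A_{F})$ is given by a matrix $A_{F}:[k]^{2}\to[0,\infty)$ with zero diagonal. This includes the simple motifs and the edge-weighted rooted tree motifs of \cite{LMS}. Put
\[
N_{i}=\{j\in[k]: A_{F}(i,j)+A_{F}(j,i)>0\},\qquad d_{i}=|N_{i}|,\qquad \Delta=\max_{i}d_{i}.
\]
A map $\x:[k]\to[n]$ is a \emph{homomorphism} $F\to\G$ if $\x(i)$ and $\x(j)$ are adjacent in $G$ whenever $j\in N_{i}$. We assume that the set $\Omega$ of homomorphisms is nonempty. The distribution to be sampled is
\begin{equation}\label{eq:pi}
\pi(\x)\ \propto\ \prod_{i\in[k]}\alpha(\x(i))\prod_{i,j\in[k]}A(\x(i),\x(j))^{A_{F}(i,j)},
\end{equation}
whose support is $\Omega$.

\subsection{The Glauber chain and its local constant}

Fix $i\in[k]$. For a tuple $u:N_{i}\to[n]$, let $C(u)$ be the set of nodes of $G$ adjacent to every entry of $u$. We call $u$ a \emph{boundary condition at $i$} if $C(u)\neq\emptyset$. Its \emph{update distribution} is
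\begin{equation}\label{eq:mu}
\mu^{i}_{u}(b)\ \propto\ \alpha(b)\prod_{j\in N_{i}}A(u(j),b)^{A_{F}(j,i)}A(b,u(j))^{A_{F}(i,j)},\qquad b\in[n].
\end{equation}
By bidirectionality, the support of $\mu^{i}_{u}$ is exactly $C(u)$. For $\x\in\Omega$, the restriction $u=\x|_{N_{i}}$ is a boundary condition because $\x(i)\in C(u)$, and we write $\mu_{\x,i}=\mu^{i}_{u}$.

\begin{dfn}[Glauber chain]
From a state $\x\in\Omega$, the chain picks a uniformly random $i\in[k]$ and replaces $\x(i)$ by a sample from $\mu_{\x,i}$. If $P$ is its transition matrix, its \emph{mixing time} is
\[
t_{mix}(\eps)=\inf\Big\{t\ge0:\max_{\x\in\Omega}\TV{P^{t}(\x,\cdot)-\pi}\le\eps\Big\},\qquad 0<\eps<1.
\]
\end{dfn}

\begin{dfn}[Local constant]
Two boundary conditions $u,v$ at $i$ \emph{overlap} if $C(u)\cap C(v)\ne\emptyset$. They form a \emph{close pair} if they overlap and $\rho(u,v)\le1$. Set
\begin{equation}\label{eq:c}
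\eta_{i}=\max_{\text{close pairs }u,v\text{ at }i}\TV{\mu^{i}_{u}-\mu^{i}_{v}},\qquad\quad c(F,\G)=\min_{i\in[k]}\,(1-2d_{i}\eta_{i}).
\end{equation}
\end{dfn}

A close pair records the leaf positions of two homomorphisms from a star that agree at the center and differ in at most one leaf. These are the pairs compared in \cite{LMS}, and the factor $2$ in \eqref{eq:c} also appears there.

\subsection{Convergence and mixing of the Glauber chain}

\begin{thm}[Mixing time of the Glauber chain]\label{thm:main}
Let $F$ be a loopless motif on $k$ nodes, and let $\G$ be an irreducible bidirectional network whose skeleton has an odd cycle. If $c=c(F,\G)>0$, then
\begin{equation}\label{eq:main}
t_{mix}(\eps)\le\left\lceil\frac{2}{1+c}\,k\log(k/\eps)\right\rceil\le\big\lceil 2k\log(k/\eps)\big\rceil .
\end{equation}
In particular, the Glauber chain is irreducible and converges to $\pi$ from every initial state.
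\end{thm}

The proof shows that any two boundary conditions at $i$ overlap, so that $u\mapsto\mu^{i}_{u}$ is $\eta_{i}$-Lipschitz with respect to $\rho$. Two copies of the chain can then be coupled directly, wherever they start. See Appendix~\ref{app:proof}.

\subsection{Comparison with the original statement}\label{sec:compare}

Let $c_{\max}(d,\G)$ and $c_{\min}(d,\G)$ be the largest and the smallest value of $1-2d\TV{\mu_{u}-\mu_{v}}$ over close pairs $u,v$ at the center of the unweighted star with $d$ leaves. For a rooted tree $F$ and a network as in Theorem~\ref{thm:main}, the printed claim of \cite[Thm.~2.4]{LMS} is that $c_{\max}(\Delta,\G)>0$ implies
\begin{equation}\label{eq:printed}
t_{mix}(\eps)\le\big\lceil 2\,c_{\max}(\Delta,\G)\,k\log(2k/\eps)\,(\diam(G)+1)\big\rceil .
\end{equation}
Taking $u=v$ shows that $c_{\max}$ always equals $1$. The printed hypothesis is thus no restriction, and odd cycles violate the conclusion (Example~\ref{ex:cycle}).

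The one-step estimate in \cite[Lem.~B.2]{LMS} gives contraction at rate $c_{0}/k$, where
\[
c_{0}=\min\big\{1-2\Delta\TV{\mu_{\x,i}-\mu_{\y,i}}\,:\, i\in[k],\ \x,\y\in\Omega,\ \rho(\x,\y)\le1\big\}.
\]
So the hypothesis used by the original argument is $c_{0}>0$. Solving its final inequality for the time gives
\begin{equation}\label{eq:intended}
t_{mix}(\eps)\le\left\lceil\frac{k}{c_{0}}\log\frac{2k(\diam(G)+1)}{\eps}\right\rceil .
\end{equation}
Theorem~\ref{thm:main} assumes no more than this, by part (i) of the next proposition.

\begin{prop}[Comparison of hypotheses]\label{prop:compare}
Let $F$ be a loopless motif and $\G$ a bidirectional network.
\begin{itemize}
\item[(i)] If $F$ is a tree, then $c(F,\G)\ge c_{0}$.
\item[(ii)] If $A$ is $0$--$1$ valued, with $\alpha$ arbitrary, then $c(F,\G)=c_{\min}(\Delta,\G)$.
\end{itemize}
\end{prop}

For $0<c_{0}\le c\le1$ we have $2/(1+c)\le\min(2,1/c_{0})$. Hence, for trees with $c_{0}>0$, Theorem~\ref{thm:main} implies both \eqref{eq:printed} and \eqref{eq:intended}. By (ii), when the network has no edge weights, our hypothesis is exactly the printed one with ``max'' replaced by ``min''. For general edge weights that replacement alone does not give a true statement (Example~\ref{ex:weighted}).

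\section{Examples}\label{sec:examples}

The first example applies the theorem. The other three show why the printed statement must be changed. None is used in the proofs.

\begin{ex}[Dense graphs]
Let $A$ be symmetric and $0$--$1$ valued, so that $\mu^{i}_{u}=\alpha(\,\cdot\mid C(u))$. Suppose that $\Delta\ge1$ and that the non-neighbors of each node have $\alpha$-mass at most $\gamma<1/(3\Delta)$. Any two nodes have a common neighbor, so $G$ is connected and has an odd cycle. For a close pair with $\alpha(C(u))\ge\alpha(C(v))$,
\[
\TV{\mu^{i}_{u}-\mu^{i}_{v}}=\frac{\alpha(C(u)\setminus C(v))}{\alpha(C(u))}\le\frac{\gamma}{1-\Delta\gamma}.
\]
Thus $c(F,\G)\ge(1-3\Delta\gamma)/(1-\Delta\gamma)>0$, and
\[
t_{mix}(\eps)\le\left\lceil\frac{1-\Delta\gamma}{1-2\Delta\gamma}\,k\log(k/\eps)\right\rceil .
\]
The same bound holds for all $\gamma<1/(2\Delta)$. In that range any two boundary conditions overlap by a union bound, so Steps 2 and 3 of Lemma~\ref{lem:overlap} are not needed. For the complete graph $K_{q}$ with $\gamma=1/q$, this is Jerrum's bound for proper colorings with $q>2\Delta$ colors \cite{Jer}. \hfill$\blacktriangle$
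\end{ex}

\begin{ex}[Odd cycles]\label{ex:cycle}
Let $F$ be a single edge, and let $\G$ be a cycle of odd length $n$ with uniform $\alpha$. Distinct nodes have at most one common neighbor, so $\eta_{1}=\eta_{2}=1/2$ and $c(F,\G)=0$. The $2n$ homomorphisms form a single cycle
\[
(0,1),\ (2,1),\ (2,3),\ (4,3),\ \dots \pmod n,
\]
on which the Glauber chain is the lazy simple random walk. Half of the states are at distance more than $n/2$ from the initial one. The sum of $t$ steps has variance $t/2$, so by Chebyshev's inequality these states have probability at most $2t/n^{2}$ at time $t$. Hence $t_{mix}(1/4)\ge n^{2}/8$.

The right-hand side of \eqref{eq:printed} is $\lceil2(n+1)\log16\rceil$, so the printed claim fails for large $n$. The example also shows that the condition $c>0$ in Theorem~\ref{thm:main} cannot be relaxed to $c\ge0$. \hfill$\blacktriangle$
\end{ex}

\begin{ex}[The prefactor]
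One cannot substitute $c_{\min}$ for $c_{\max}$ on the right-hand side of \eqref{eq:printed}. Let $F$ be a single edge, and let $\G$ be $K_{4}$ with
\[
\alpha=\Big(\frac{1-p}{3},\frac{1-p}{3},\frac{1-p}{3},p\Big),\qquad 0<p\le\frac14 .
\]
Distinct update distributions are at distance $1/3$ or $(1-p)/(2+p)$, which gives $c_{\min}(1,\G)=3p/(2+p)>0$. For small $p$, the substituted bound would say that $t_{mix}(1/4)\le1$. But none of the states $(2,1)$, $(2,3)$, $(3,1)$ can be reached from $(1,2)$ in one step, and their total $\pi$-mass tends to $1/2$ as $p\to0$. \hfill$\blacktriangle$
\end{ex}

\begin{ex}[Nodes of smaller degree]\label{ex:weighted}
For $0<s<1$, consider the two-node network
\[
A=\begin{bmatrix}1&s^{6}\\ s^{6}&s^{10}\end{bmatrix},\qquad \alpha\propto(s^{11},1).
\]
(Its skeleton has loops. Splitting node $1$ into two identical copies, each with half its $\alpha$-mass, creates a triangle and changes nothing below.) Suppose a node of an unweighted motif has degree $d$, and $m$ of its neighbors are at position $2$. Its update distribution satisfies
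\[
\mu(2)/\mu(1)=s^{6d-11-2m}.
\]
For $d=3$ this ratio is at most $s$, so $c_{\min}(3,\G)\ge1-6s$. For $d=2$ it equals $s$ when $m=0$, and is at least $1/s$ when $m\ge1$.

Let $F$ be a path on four nodes with two leaves attached to each end, so that $k=8$ and $\Delta=3$. Let $E_{1}$ be the set of states with all four path nodes at $1$, and $E_{2}$ the set with both middle nodes at $2$. The chain leaves either set with probability at most $s$ per step. The sets are disjoint, so one of them has $\pi$-mass at most $1/2$. Started there, the chain is at distance at least $1/2-st$ from $\pi$ at time $t$. Hence $t_{mix}(1/4)\ge1/(4s)$. As $s\to0$, the mixing time diverges while $c_{\min}(\Delta,\G)\to1$ and $k$ and $G$ stay fixed. \hfill$\blacktriangle$
\end{ex}

\appendix

\section{Proof of the mixing time bound}\label{app:proof}

Let $F$ and $\G$ satisfy the hypotheses of Theorem~\ref{thm:main}, so that $2d_{i}\eta_{i}\le1-c<1$ for all $i$.

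\begin{lemma}\label{lem:overlap}
Any two boundary conditions $u,v$ at a node $i$ overlap, and
\begin{equation}\label{eq:lip}
\TV{\mu^{i}_{u}-\mu^{i}_{v}}\le\eta_{i}\,\rho(u,v).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: overlap implies \eqref{eq:lip}.} Let $b\in C(u)\cap C(v)$. Turn $u$ into $v$ by changing the $\rho(u,v)$ differing coordinates one at a time. Every entry of every tuple along the way is adjacent to $b$, so consecutive tuples form close pairs. The triangle inequality gives \eqref{eq:lip}.

\emph{Step 2: overlap is transitive.} If $u$ overlaps $v$ and $v$ overlaps $w$, then Step 1 gives
\[
\TV{\mu^{i}_{u}-\mu^{i}_{w}}\le\eta_{i}\,\rho(u,v)+\eta_{i}\,\rho(v,w)\le2d_{i}\eta_{i}<1 .
\]
Hence the supports $C(u)$ and $C(w)$ intersect.

\emph{Step 3: all boundary conditions overlap.} Pick $b\in C(u)$ and $b'\in C(v)$. Since $G$ is connected, some walk from $b$ to $b'$ meets an odd cycle. Going once around that cycle if necessary, we get a walk of even length
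\[
b=b_{0},\ a_{1},\ b_{1},\ \dots,\ a_{m},\ b_{m}=b' .
\]
Let $w_{r}:N_{i}\to[n]$ be the constant tuple with value $a_{r}$. Then $b_{r-1},b_{r}\in C(w_{r})$, so consecutive terms of the sequence $u,w_{1},\dots,w_{m},v$ overlap. By Step 2, $u$ overlaps $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:pi} and \eqref{eq:mu}, $\mu_{\x,i}$ is the conditional law under $\pi$ of coordinate $i$ given the other coordinates. Hence $\pi$ is stationary.

Run two Glauber chains, with $\x_{0}\in\Omega$ arbitrary and $\y_{0}$ drawn from $\pi$. At each step, select the same node $i$ in both, and draw its two new positions from a coupling of $\mu_{\x_{t},i}$ and $\mu_{\y_{t},i}$ that attains \eqref{eq:coupling}. Put $p_{t}=\max_{i}\PP(\x_{t}(i)\ne\y_{t}(i))$. For every $i$, Lemma~\ref{lem:overlap} gives
\begin{align*}
\PP(\x_{t+1}(i)\ne\y_{t+1}(i))
&=\Big(1-\frac1k\Big)\PP(\x_{t}(i)\ne\y_{t}(i))+\frac1k\,\EE\TV{\mu_{\x_{t},i}-\mu_{\y_{t},i}}\\
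&\le\Big(1-\frac1k\Big)p_{t}+\frac{\eta_{i}}{k}\sum_{j\in N_{i}}\PP(\x_{t}(j)\ne\y_{t}(j))\\
&\le\Big(1-\frac{1-d_{i}\eta_{i}}{k}\Big)p_{t}.
\end{align*}
Since $1-d_{i}\eta_{i}\ge(1+c)/2$, we get $p_{t}\le e^{-(1+c)t/(2k)}$. The law of $\y_{t}$ is $\pi$, so \eqref{eq:coupling} and a union bound yield
\[
\TV{P^{t}(\x_{0},\cdot)-\pi}\le\PP(\x_{t}\ne\y_{t})\le k\,e^{-(1+c)t/(2k)} .
\]
This proves \eqref{eq:main} and convergence. Irreducibility follows because $\pi$ is positive on $\Omega$.
\end{proof}

\begin{rmk}
If $F$ has an edge, Lemma~\ref{lem:overlap} applied to constant tuples says that any two nodes of $G$ have a common neighbor. So the hypothesis itself forces $\diam(G)\le2$, which explains why the diameter is absent from \eqref{eq:main}. \hfill$\blacktriangle$
\end{rmk}

\section{Proof of the comparison of hypotheses}\label{app:compare}

This appendix only relates $c(F,\G)$ to the constants of \cite{LMS}. Theorem~\ref{thm:main} does not depend on it.

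\begin{proof}[Proof of Proposition \ref{prop:compare}]
Nodes of degree $0$ have $\eta_{i}=0$ and can be ignored.

(i) Let $u,v$ be a close pair at $i$ attaining $\eta_{i}$, and let $b\in C(u)\cap C(v)$. Extend both tuples to $[k]$ by sending the nodes at even distance from $i$ to $b$, and the nodes at odd distance at least $3$ to a fixed neighbor of $b$. Since $F$ is a tree, every edge is sent to an edge of $G$ incident to $b$. So the extensions are homomorphisms $\x,\y$ with $\rho(\x,\y)\le1$, and $c_{0}\le1-2\Delta\eta_{i}\le1-2d_{i}\eta_{i}$.

(ii) Here $\mu^{i}_{u}=\alpha(\,\cdot\mid C(u))$, so $\eta_{i}=\eta(d_{i})$ depends only on the degree, and $c_{\min}(\Delta,\G)=1-2\Delta\eta(\Delta)$. It suffices to show that $d\,\eta(d)\le\Delta\,\eta(\Delta)$ for $1\le d\le\Delta$. Take a close pair of length $d$, and lengthen both tuples to length $\Delta$ by repeating the same coordinate. This leaves their update distributions unchanged. If $d\ge2$, repeat a coordinate where they agree. The result is a close pair, so $\eta(d)\le\eta(\Delta)$. If $d=1$, the longer tuples still overlap. Step 1 in the proof of Lemma~\ref{lem:overlap} uses only the definition of $\eta_{i}$, and it gives $\eta(1)\le\Delta\,\eta(\Delta)$.
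\end{proof}

\end{document}
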